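\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=5.8in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\conv}{\mathbin{\square}}
\newcommand{\Conv}{\mathop{\square}\limits}
\newcommand{\hull}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Sharp Bounds on Probabilities of Causation\\ for Every Read-Once Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilities of causation describe how one individual would respond to several treatments. Shu and Li recently determined their sharp bounds from experimental and observational data when the query is a conjunction of counterfactual statements and a factual event. Many causal questions also contain disjunctions. We determine the sharp bounds for every formula built with \emph{and}, \emph{or} and \emph{not}, nested to any depth, that mentions each treatment at most once. The bounds are given by an explicit recursion that takes $O(k^2)$ operations for $k$ treatments and solves no linear program. The theorem of Shu and Li is the case of a single gate, and for formulas with two levels the recursion collapses to a short closed form. The restriction to one mention is a real boundary: with two mentions of each treatment, it is NP-hard to decide whether the sharp upper bound is $0$ or $1$.
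\end{abstract}

\section{Introduction}\label{sec:intro}

Treatments often come in groups, such as the doses of a drug or the offers made through one sales channel. A physician may then ask whether a patient would recover under \emph{some} dose of one drug but under \emph{no} dose of another, or whether \emph{each} of three drugs has \emph{some} dose that would work. Like the probabilities of causation (PoCs) of \citet{pearl1999}, these questions involve outcomes that are never seen together. Experimental and observational data confine the answer to an interval, and we want that interval exactly.

For conjunctions of counterfactual statements the problem is solved. \citet{tian2000} treated binary variables. \citet{li2024} gave valid bounds for multi-valued variables, \citet{shuwang2026} found closed forms, and \citet{shuli2026} proved them sharp and combined them into one theorem; see also \citet{deja2026} for lower bounds on single-term queries. Other recent work changes the assumptions, by adding covariates and mediators \citep{shulei2026} or monotonicity \citep{hashimoto2026}.

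Less is known when \emph{and} and \emph{or} are mixed. Splitting the query into conjunctions and adding their bounds can give nothing at all, as an example in Section~\ref{sec:two} shows. Optimisation over response types is exact \citep{balke1997,zhang2022,rossetto2026}, as is the description of the joint law of the potential outcomes by inequalities \citep{song2024}, but both are exponentially large in the number of treatments. With experimental data alone, the question is Boole's problem of bounding a logical function of events from their probabilities \citep{hailperin1965}. If no event is repeated, it is classical that the bounds of \citet{frechet1935} can be applied one gate at a time, and \citet{shahn2026} uses a recursion of this kind for unions over time-varying treatments. Observational data break this argument. A subformula can hold among the units that took one of its own treatments or among the remaining units, and the two possibilities compete for the same experimental mass. A subformula therefore has to be summarised by a whole trade-off curve. Our main observation is that, in suitable coordinates, these curves have integer slopes and can be computed exactly at every gate.

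\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item We give the sharp bounds for every read-once formula of counterfactual statements, jointly with any factual event (Theorem~\ref{thm:main}). The data and the assumptions are those of \citet{shuli2026}. Their upper and lower bounds are one formula applied to a single \emph{and} gate and to a single \emph{or} gate.
\item We derive non-recursive closed forms for a conjunction of disjunctions and for a disjunction of conjunctions (Corollary~\ref{cor:two}).
\item We reduce an arbitrary formula to a linear program that is exponential only in the number of repeated treatments (Proposition~\ref{prop:repeat}). Two mentions of each treatment already make the bounds NP-hard to approximate (Proposition~\ref{prop:hard}).
\end{itemize}

Section~\ref{sec:setup} reduces the problem to a family of polygons. Section~\ref{sec:main} computes them and proves the main theorem, and Section~\ref{sec:repeat} treats repeated treatments.

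\section{Preliminaries}\label{sec:prelim}

The treatment $X$ and the outcome $Y$ take values in $[n]=\{1,\dots,n\}$. Values of probability zero are allowed, so the common range is no restriction. Let $R_j$ be the outcome that a unit would have under treatment $j$. Consistency says that $Y=R_X$. We call the event $x_j:=\{X=j\}$ the $j$-th \emph{column}. The data are
\[
a_{ij}=\Prob(R_j=i)\quad\text{(experimental)},\qquad b_{ij}=\Prob(x_j,\,Y=i)\quad\text{(observational)}.
\]
A \emph{compatible model} is any joint law of $(R_1,\dots,R_n,X)$ that reproduces both tables. We assume that one exists, which implies $b_{ij}\le a_{ij}$. A \emph{factual event} is an event determined by $(X,Y)$.

\begin{definition}[Read-once query]
A \emph{statement} about treatment $j$ is an event $\{R_j\in B\}$ with $B\subseteq[n]$. A \emph{formula} is built from statements with $\wedge$, $\vee$ and $\neg$. It is \emph{read-once} if each treatment occurs in it at most once. For a formula $\varphi$ and a factual event $G$, the query is $\theta=\Prob(\varphi,G)$, and $\Theta$ is the set of its values over all compatible models.
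\end{definition}

The set $\Theta$ is a linear image of a polytope, hence a closed interval, and its endpoints are the sharp bounds. Since $\Prob(G)$ is known, they also give the sharp bounds on $\Prob(\varphi\mid G)$ when $\Prob(G)>0$. The queries of \citet{shuli2026}, which include Pearl's probability of necessity and sufficiency, are those in which $\varphi$ is a conjunction and every $B$ has one element.

\section{Notation and Definitions}\label{sec:setup}

Fix a factual event $G$ and a read-once formula $\varphi$ whose treatments are numbered $1,\dots,k$. By De Morgan's laws, negations can be moved to the statements and absorbed into their sets $B$. Thus $\varphi$ is a rooted tree whose inner nodes are $\wedge$-gates and $\vee$-gates, each with one or more children, and whose leaves are statements $A_j=\{R_j\in B_j\}$, $j\le k$. Put
\begin{equation}\label{eq:numbers}
g_j:=\Prob(G,x_j),\qquad \gamma_j:=\Prob(G,x_j,Y\in B_j),\qquad g_0:=\Prob(G,X>k),
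\end{equation}
\begin{equation}\label{eq:ds}
d_j:=\sum_{i\in B_j}(a_{ij}-b_{ij}),\qquad s_j:=\sum_{i\notin B_j}(a_{ij}-b_{ij}).
\end{equation}
These numbers are non-negative and are determined by the data. By consistency, every compatible model has $\Prob(G\cap x_j\cap A_j)=\gamma_j$ and $\Prob(A_j\setminus x_j)=d_j$.

For a node $v$, let $J_v$ be the set of treatments at the leaves of its subtree, and let $S_v$ be the event that the subformula at $v$ holds. The \emph{home} of $v$ and its mass are
\[
H_v:=G\cap\{X\in J_v\},\qquad g_v:=\Prob(H_v)=\textstyle\sum_{j\in J_v}g_j .
\]
The homes of the children of $v$ partition $H_v$, because $\varphi$ is read-once. We denote the root by $\varphi$ as well, so that $\Prob(G)=g_0+g_\varphi$.

\begin{lemma}[Completion]\label{lem:complete}
Suppose that $b_{ij}\le a_{ij}$ for all $i,j$. Let $(X,Y)$ have the observational law on $\Omega=[0,1]$ with Lebesgue measure. Given sets $D_j\subseteq\Omega\setminus x_j$ with $\Prob(D_j)\le d_j$ for $j\le k$, there is a compatible model on $\Omega$, with the same $X$ and $Y$, in which
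\begin{equation}\label{eq:forced}
A_j\ \supseteq\ D_j\cup\big(x_j\cap\{Y\in B_j\}\big)\qquad(j\le k).
\end{equation}
\end{lemma}

\begin{proof}
For each $j\in[n]$, set $R_j=Y$ on $x_j$. The numbers $a_{ij}-b_{ij}$, $i\in[n]$, are non-negative and add up to $\Prob(\Omega\setminus x_j)$. Cut $\Omega\setminus x_j$ into pieces of these masses, and set $R_j=i$ on the $i$-th piece. For $j\le k$, the pieces with $i\in B_j$ have total mass $d_j$, so they can be chosen to cover $D_j$.
\end{proof}

The next definition describes when the subformula at $v$ can be made true on a set of total mass $t$, of which $h$ lies at home.

\begin{definition}[Admissible pairs]\label{def:K}
The sets $K_v\subseteq\mathbb R^2$ are defined from the leaves upward. Here $u$ and $w$ run over the children of $v$.
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item At a leaf $j$, $(t,h)\in K_j$ if $0\le h\le\gamma_j$ and $0\le t-h\le d_j$.
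\item At an $\wedge$-gate, $(t,h)\in K_v$ if there are $(t,h_u)\in K_u$ with $h=\sum_uh_u\le t$.
\item At an $\vee$-gate, $(t,h)\in K_v$ if there are $(t_u,h_u)\in K_u$ and $\eta_{uw}\ge0$ for $u\ne w$ such that
\begin{equation}\label{eq:transport}
\sum_{w\ne u}\eta_{uw}\le t_u-h_u\ \text{ for all }u,\qquad
\sum_{u\ne w}\eta_{uw}\le g_w-h_w\ \text{ for all }w,
\end{equation}
and $t=\sum_ut_u$, $h=\sum_uh_u+\sum_{u\ne w}\eta_{uw}$.
\end{itemize}
\end{definition}

The number $\eta_{uw}$ is the mass that child $u$ makes true in the home of its sibling $w$. By induction, $K_v$ is a compact convex polygon, it contains $(0,0)$, and its points satisfy
\begin{equation}\label{eq:basic}
0\le h\le\min\{t,g_v\}.
\end{equation}

\begin{lemma}[Reduction]\label{lem:reduction}
$\max\Theta=\max\{t:(t,h)\in K_\varphi,\ t-h\le g_0\}$.
\end{lemma}

\begin{proof}
\emph{Soundness.} Fix a compatible model. We show by induction that
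\[
\big(\Prob(Z),\,\Prob(Z\cap H_v)\big)\in K_v\qquad\text{for every event }Z\subseteq G\cap S_v.
\]
At a leaf, $Z\cap H_j\subseteq G\cap x_j\cap A_j$ and $Z\setminus H_j\subseteq A_j\setminus x_j$. At an $\wedge$-gate, apply the hypothesis to the same $Z$ at every child. At an $\vee$-gate, partition $Z$ into events $Z_u\subseteq S_u$, apply the hypothesis to $Z_u$ at $u$, and put $\eta_{uw}=\Prob(Z_u\cap H_w)$. The first part of \eqref{eq:transport} holds because the homes are disjoint, and the second because the $Z_u$ are disjoint. At the root, $Z=G\cap S_\varphi$ gives a pair with $t=\theta$ and $t-h\le g_0$.

\emph{Attainability.} Work on the space of Lemma~\ref{lem:complete}. Say that $v$ can \emph{serve} a set $Z$ if there are sets $D_j$ as in that lemma, for $j\in J_v$, such that the subformula at $v$ holds on $Z$ when each $A_j$ is replaced by the right side of \eqref{eq:forced}. We prove the following by induction.
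\begin{quote}
For each $(t,h)\in K_v$ there is a set $I\subseteq H_v$ of mass $h$ such that $v$ can serve $I\cup O$ for every $O\subseteq G\setminus H_v$ of mass at most $t-h$.
\end{quote}
Note that $I$ is chosen before $O$. At a leaf, choose $I$ inside $G\cap x_j\cap\{Y\in B_j\}$ and take $D_j=O$. At a gate, take the numbers of Definition~\ref{def:K} and let $I_u$ be the corresponding sets for the children. Different children involve different treatments, so their choices of the $D_j$ never conflict.

At an $\wedge$-gate, put $I=\bigcup_uI_u$. The set $O\cup(I\setminus I_u)$ lies in $G\setminus H_u$ and has mass at most $t-h_u$. Hence every child can serve $I\cup O$, and so can $v$.

At an $\vee$-gate, \eqref{eq:transport} lets us choose pairwise disjoint sets $E_{uw}\subseteq H_w\setminus I_w$ of masses $\eta_{uw}$. Let $I$ be the union of all $I_u$ and all $E_{uw}$; it has mass $h$. The numbers $t_u-h_u-\sum_{w\ne u}\eta_{uw}$ are non-negative and add up to $t-h$, so $O$ splits into sets $O_u$ of at most these masses. Child $u$ can serve $I_u\cup O_u\cup\bigcup_{w\ne u}E_{uw}$, and these sets cover $I\cup O$. This completes the induction.

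If $(t,h)\in K_\varphi$ and $t-h\le g_0$, choose $O\subseteq G\setminus H_\varphi$ of mass $t-h$ and apply Lemma~\ref{lem:complete}. Enlarging the $A_j$ keeps the formula true. The resulting model therefore has $\theta\ge\Prob(I\cup O)=t$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Problem Statement}

For $C\subseteq[k]$ write $d(C)=\sum_{j\in C}d_j$, and define $s(C)$, $\gamma(C)$ and $g(C)$ in the same way. For $\varphi=A_1\wedge\dots\wedge A_k$ with one-element sets $B_j$, the unified theorem of \citet{shuli2026} reads
\begin{equation}\label{eq:shuli}
\begin{aligned}
\min\Theta&=\max\Big\{0,\ \ g_0+\gamma([k])-s([k]),\ \ \max_{j\le k}\big(\gamma_j-s([k]\setminus\{j\})\big)\Big\},\\
\max\Theta&=\min\Big\{g_0+\gamma([k]),\ \ \min_{j\le k}(d_j+\gamma_j),\ \ \min_{I\subseteq[k],\,|I|\ge2}\frac{d(I)}{|I|-1}\Big\}.
\end{aligned}
\end{equation}
To extend it to all read-once formulas, we replace the two numbers $d_j,\gamma_j$ by two sequences.

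A \emph{profile} is a non-decreasing, eventually constant sequence $\bp=(p_1,p_2,\dots)$ of non-negative numbers. Its final value is $p_\infty$, and its partial sums are $\bp[\sigma]:=p_1+\dots+p_\sigma$, with $\bp[0]=0$. The letters $\sigma$ and $\tau$ always denote integers. We use four operations.
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item The \emph{sum} $\bp+\bq$ and the \emph{cap} $\min(\bp,T)$, for a number $T\ge0$, are taken entry by entry.
\item The \emph{merge} $\bp\sqcup\bq$ lists, in increasing order and with multiplicity, the entries of $\bp$ and $\bq$ that are smaller than $\min\{p_\infty,q_\infty\}$. It then repeats that minimum forever.
\item Let $N(1),N(2),\dots$ be non-negative numbers whose increments are eventually constant, and put $N(0):=0$. The \emph{hull} $\hull N$ has entries
\[
\hull N_i:=\max_{0\le\tau<i}\ \inf_{\sigma\ge i}\ \frac{N(\sigma)-N(\tau)}{\sigma-\tau}.
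\]
\end{itemize}

\begin{theorem}[Read-once formulas]\label{thm:main}
Let $\varphi$ be a read-once formula and $G$ a factual event. Attach profiles $\bp_v,\bq_v$ to the nodes as follows.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=3pt]
\item At a leaf $j$,
\[
\bp_j=(d_j,\ d_j+\gamma_j,\ d_j+\gamma_j,\ \dots),\qquad \bq_j=(\gamma_j,\ d_j+\gamma_j,\ d_j+\gamma_j,\ \dots).
\]
\item At an $\wedge$-gate with $m$ children $u$, let $\tilde\bp=\bigsqcup_u\bp_u$ and $\tilde\bq=\bigsqcup_u\bq_u$, and put
\[
T_v=\inf_{\sigma\ge2}\frac{\tilde\bp[\sigma]}{\sigma-1},\qquad N_v(\sigma)=\tilde\bq[\sigma+m-1]\quad(\sigma\ge1).
\]
Then $\bp_v=\min(\tilde\bp,T_v)$ and $\bq_v=\min(\hull{N_v},T_v)$.
\item At an $\vee$-gate with children $u$, put
\[
N_v(\sigma)=\min_u\Big\{\bq_u[\sigma]+\sum_{w\ne u}\big(g_w+\bp_w[\sigma]\big)\Big\}\quad(\sigma\ge1),
\]
where for $\sigma=1$ the minimum also includes $g_v$. Then $\bp_v=\sum_u\bp_u$ and $\bq_v=\hull{N_v}$.
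\end{enumerate}
Define
\[
U(\varphi):=\inf_{\sigma\ge1}\frac{g_0+\bq_\varphi[\sigma]}{\sigma}.
\]
Let $U(\neg\varphi)$ be the same quantity after exchanging $\wedge$ with $\vee$ and replacing each $(d_j,\gamma_j)$ by $(s_j,g_j-\gamma_j)$. Then, for all compatible data,
\[
\Theta=\big[\,\Prob(G)-U(\neg\varphi),\ U(\varphi)\,\big].
\]
Every profile is constant from entry $k+1$ on, and both endpoints are obtained from \eqref{eq:numbers}--\eqref{eq:ds} with $O(k^2)$ arithmetic operations and comparisons.
\end{theorem}

\subsection{The upper bound proof}\label{sec:upper}

For $t\ge0$ let
\[
\lambda_v(t):=\min\{h:(t,h)\in K_v\},\qquad \omega_v(t):=\min\{t-h:(t,h)\in K_v\},
\]
with value $+\infty$ if there is no such $h$. Out of a total mass $t$, these are the least amounts that must lie at home and away from home. When they are finite, convexity shows that the admissible values of $h$ fill the interval $[\lambda_v(t),\,t-\omega_v(t)]$. Lemma~\ref{lem:reduction} becomes
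\begin{equation}\label{eq:root}
\max\Theta=\max\{t\ge0:\omega_\varphi(t)\le g_0\}.
\end{equation}
At a leaf, both functions are finite exactly when $t\le d_j+\gamma_j$, and there
\begin{equation}\label{eq:leaf}
\lambda_j(t)=(t-d_j)^+,\qquad\omega_j(t)=(t-\gamma_j)^+.
\end{equation}
We first pass these functions through the gates, and then translate them into profiles.

\subsubsection{The two gates}

The first lemma is the column allocation argument of \citet{shuli2026}, with subformulas in place of statements.

\begin{lemma}[Conjunction]\label{lem:and}
At an $\wedge$-gate with $m$ children, $\lambda_v(t)$ and $\omega_v(t)$ are finite if and only if $\sum_u\lambda_u(t)\le t$. In that case
\[
\lambda_v(t)=\sum_u\lambda_u(t),\qquad\omega_v(t)=\Big(\sum_u\omega_u(t)-(m-1)t\Big)^+.
\]
\end{lemma}

\begin{proof}
If some $\lambda_u(t)$ is infinite, no $h$ is admissible. Otherwise $\sum_uh_u$ ranges over the interval $[\sum_u\lambda_u(t),\ mt-\sum_u\omega_u(t)]$, and the admissible $h$ are the points of this interval that are at most $t$.
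\end{proof}

A disjunction is harder, because the mass $t$ must be divided among the children. Each child contributes one obstruction, and different obstructions are minimised by different divisions. The next lemma shows that they can nevertheless be minimised separately. We write
\[
(F\conv F')(t):=\inf_{0\le t'\le t}\big\{F(t')+F'(t-t')\big\}.
\]

\begin{lemma}[Disjunction]\label{lem:or}
At an $\vee$-gate, $\lambda_v=\Conv_u\lambda_u$ and
\begin{equation}\label{eq:or}
\omega_v(t)=\max\Big\{0,\ \ t-g_v,\ \ \max_u\Big[\Big(\omega_u\conv\Conv_{w\ne u}\lambda_w\Big)(t)-\sum_{w\ne u}g_w\Big]\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ be the set of families $(t_u,h_u)_u\in\prod_uK_u$ with $\sum_ut_u=t$. It is compact and convex. If it is empty, both sides of both identities are infinite, so assume that it is not. By \eqref{eq:basic}, $\eta=0$ satisfies \eqref{eq:transport} at every point of $Q$. This gives the formula for $\lambda_v$.

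\emph{Step 1 (a fixed point of $Q$).} To minimise $t-h$ we maximise $\sum_{u\ne w}\eta_{uw}$ subject to \eqref{eq:transport}. This is a bipartite flow problem with supplies $t_u-h_u$, demands $g_w-h_w$, and an arc of infinite capacity from $u$ to $w$ whenever $u\ne w$. Consider a finite cut. If no supply node is on the source side, it pays all the supplies. If $u$ is the only one, it pays the supplies and demands of all $w\ne u$. If there are two or more, it pays all the demands. In each case there is a cut that pays nothing else. By the max-flow/min-cut theorem \citep{ford1956}, the maximum is
\[
\min\Big\{\sum_u(t_u-h_u),\ \ \sum_w(g_w-h_w),\ \ \min_u\sum_{w\ne u}\big[(t_w-h_w)+(g_w-h_w)\big]\Big\}.
\]
Subtracting this from $\sum_u(t_u-h_u)$ and minimising over $Q$ gives
\begin{equation}\label{eq:minmax}
\omega_v(t)=\min_Q\ \max\Big\{0,\ t-g_v,\ \max_u\psi_u\Big\},\qquad \psi_u:=t_u-h_u-\sum_{w\ne u}(g_w-h_w).
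\end{equation}

\emph{Step 2 (exchanging the minimum and the maximum).} The square bracket in \eqref{eq:or} equals $\min_Q\psi_u$. Let $\kappa$ be the right side of \eqref{eq:or}. Then \eqref{eq:minmax} gives $\omega_v(t)\ge\kappa$.

For the converse, let $u\ne w$ be children. By \eqref{eq:basic}, every other child $z$ satisfies $2(h_z-g_z)\le h_z-g_z\le t_z-g_z$. Hence, at every point of $Q$,
\[
\psi_u+\psi_w=(t_u-g_u)+(t_w-g_w)+2\sum_{z\ne u,w}(h_z-g_z)\ \le\ t-g_v\ \le\ 2\kappa .
\]
The relatively open subsets $\{\psi_u>\kappa\}$ of $Q$ are therefore pairwise disjoint. None of them is all of $Q$, since $\min_Q\psi_u\le\kappa$. As $Q$ is connected, they do not cover it. At an uncovered point all $\psi_u$ are at most $\kappa$, and so $\omega_v(t)\le\kappa$.
\end{proof}

\subsubsection{From functions to profiles}

A profile $\bp$ encodes the convex function
\begin{equation}\label{eq:F}
F_\bp(t):=\sum_{i\ge1}(t-p_i)^+=\sup_{\sigma\ge0}\big(\sigma t-\bp[\sigma]\big)\qquad(t\ge0),
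\end{equation}
which is finite exactly on $[0,p_\infty]$. Parts (i) and (ii) of the next lemma are the composition rules for convex costs in series-parallel networks \citep{bein1985,booth1993}. The max--min expression in the hull is familiar from isotonic regression \citep{barlow1972}. We include the proofs for completeness.

\begin{lemma}[Profile calculus]\label{lem:calc}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=0pt,topsep=2pt]
\item $F_\bp+F_\bq=F_{\bp\sqcup\bq}$.
\item $F_\bp\conv F_\bq=F_{\bp+\bq}$.
\item $F_{\min(\bp,T)}$ equals $F_\bp$ on $[0,T]$ and is infinite beyond $T$.
\item $\hull N$ is a profile, and $F_{\hull N}(t)=\sup_{\sigma\ge0}(\sigma t-N(\sigma))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both sides are infinite for $t>\min\{p_\infty,q_\infty\}$, and otherwise they have the same non-zero terms.

(ii) For every $t'$ we have $(t-p_i-q_i)^+\le(t'-p_i)^++(t-t'-q_i)^+$, so $F_{\bp+\bq}\le F_\bp\conv F_\bq$. If $t\le p_\infty+q_\infty$, put $p_0=q_0=0$ and choose $i\ge0$ with $p_i+q_i\le t\le p_{i+1}+q_{i+1}$. Choose $t'\in[p_i,p_{i+1}]$ with $t-t'\in[q_i,q_{i+1}]$. Equality then holds in every term.

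(iii) For $t\le T$, capping changes no term of the sum. The final value of the capped profile is at most $T$.

(iv) Let $W(t)$ be the supremum and let $T\ge0$ be the eventual increment of $N$. For $t>T$ we have $W(t)=\infty$. On $[0,T]$, $W$ is the maximum of finitely many of the lines $\sigma t-N(\sigma)$, and $W(0)=0$. Its left slope at $t\in(0,T]$ is the least $\sigma$ that attains the supremum.

For $i\ge1$, let $r_i$ be the largest $t\in(0,T]$ at which this slope is less than $i$, or $0$ if there is none. Then $\mathbf r=(r_i)$ is a profile with final value $T$. The left slope of $F_{\mathbf r}$ at $t\in(0,T]$ is $\#\{i:r_i<t\}$, which is the left slope of $W$. Hence $W=F_{\mathbf r}$. Finally, for $t>0$,
\begin{align*}
t\le r_i&\iff\text{the supremum at $t$ is attained at some }\tau<i\\
&\iff\text{some $\tau<i$ has }\tau t-N(\tau)\ge\sigma t-N(\sigma)\text{ for all }\sigma\ge i\\
&\iff t\le\hull N_i .
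\end{align*}
Both $r_i$ and $\hull N_i$ are non-negative, the latter by the choice $\tau=0$. So they are equal.
\end{proof}

\subsubsection{Proof of the upper bound}

We show by induction that $\bp_v$ and $\bq_v$ are profiles and that
\begin{equation}\label{eq:induct}
\lambda_v=F_{\bp_v},\qquad\omega_v=F_{\bq_v}.
\end{equation}
At a leaf this is \eqref{eq:leaf}. At a gate, $N_v$ is non-negative, and for large $\sigma$ it is a minimum of finitely many affine functions of $\sigma$. Its increments are thus eventually constant, and its hull is defined.

\emph{An $\wedge$-gate.} By Lemma~\ref{lem:calc}(i), $\sum_u\lambda_u=F_{\tilde\bp}$ and $\sum_u\omega_u=F_{\tilde\bq}$. By \eqref{eq:F}, the condition $F_{\tilde\bp}(t)\le t$ of Lemma~\ref{lem:and} says that $(\sigma-1)t\le\tilde\bp[\sigma]$ for all $\sigma$. This is equivalent to $t\le T_v$. Moreover,
\[
\big(F_{\tilde\bq}(t)-(m-1)t\big)^+=\max\Big\{0,\ \sup_{\tau\ge0}\big((\tau-m+1)t-\tilde\bq[\tau]\big)\Big\}=\sup_{\sigma\ge0}\big(\sigma t-N_v(\sigma)\big),
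\]
because the terms with $\tau\le m-1$ are non-positive. Lemma~\ref{lem:and} and Lemma~\ref{lem:calc}(iii)--(iv) now give \eqref{eq:induct}.

\emph{An $\vee$-gate.} Lemmas~\ref{lem:or} and~\ref{lem:calc}(ii) give $\lambda_v=F_{\bp_v}$. They also show that the square bracket in \eqref{eq:or} equals
\begin{equation}\label{eq:bracket}
\sup_{\sigma\ge0}\Big(\sigma t-\bq_u[\sigma]-\sum_{w\ne u}\big(g_w+\bp_w[\sigma]\big)\Big).
\end{equation}
The term with $\sigma=0$ is non-positive. The terms $0$ and $t-g_v$ in \eqref{eq:or} correspond to $N_v(0)=0$ and to the extra candidate for $N_v(1)$. Hence $\omega_v(t)=\sup_{\sigma\ge0}(\sigma t-N_v(\sigma))=F_{\bq_v}(t)$.

\emph{The root.} By \eqref{eq:F} and \eqref{eq:induct}, $\omega_\varphi(t)\le g_0$ holds exactly when $\sigma t\le g_0+\bq_\varphi[\sigma]$ for all $\sigma\ge1$. By \eqref{eq:root}, $\max\Theta=U(\varphi)$.

\subsection{The lower bound proof and the operation count}

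In every compatible model, $\Prob(\varphi,G)=\Prob(G)-\Prob(\neg\varphi,G)$. The formula $\neg\varphi$ is read-once. Its tree arises by exchanging $\wedge$ with $\vee$ and complementing each $B_j$, which turns $(d_j,\gamma_j)$ into $(s_j,g_j-\gamma_j)$. Section~\ref{sec:upper} therefore gives $\min\Theta=\Prob(G)-U(\neg\varphi)$.

It remains to count operations. Let $k_v=|J_v|$. A profile is constant from entry $k_v+1$ on exactly when its function has slopes at most $k_v$ where it is finite. This holds at the leaves. It passes through an $\wedge$-gate because slopes at most add (Lemma~\ref{lem:and}). It passes through an $\vee$-gate by Lemmas~\ref{lem:or} and~\ref{lem:calc}(ii), since a sum of profiles that are constant from a given entry on has the same property. So each profile is stored as $k_v+1$ numbers.

Delete the gates with one child, which leaves fewer than $2k$ edges. The profiles $\bp_u$ and $\bq_u$ have the same final value, because $\lambda_u$ and $\omega_u$ are finite on the same interval. Consequently, at a gate $v$, all partial sums and $N_v(\sigma)$ are affine in $\sigma$ for $\sigma\ge k_v$. The ratios that define $T_v$ and $U(\varphi)$ are monotone in that range, so each infimum is the least of $O(k_v)$ terms and the limit as $\sigma\to\infty$. By the proof of Lemma~\ref{lem:calc}(iv), the hull is read off from the upper envelope of $k_v+1$ lines. Their slopes are sorted, so this takes linear time. A gate with $m$ children thus costs $O(mk_v)$, and the total is $O(k^2)$. This proves Theorem~\ref{thm:main}. \qed

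\subsection{The two-level families}\label{sec:two}

For formulas with two levels the profiles can be eliminated. The two families below are negations of each other, so the corollary gives the lower bounds as well. A minimum over an empty range is omitted.

\begin{corollary}\label{cor:two}
Let $C_1,\dots,C_m$ be a partition of $[k]$ into non-empty groups.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=3pt]
\item For $\varphi=\bigwedge_{r\le m}\bigvee_{j\in C_r}A_j$, the sharp upper bound is the least of
\[
\Prob(G)-\sum_{r\le m}\max_{j\in C_r}\big(g_j-\gamma_j-d(C_r\setminus\{j\})\big)^+,
\]
\[
\min_{r\le m}\big(d(C_r)+\gamma(C_r)\big)\qquad\text{and}\qquad
\min_{I\subseteq[m],\,|I|\ge2}\ \frac1{|I|-1}\sum_{r\in I}d(C_r).
\]
\item For $\varphi=\bigvee_{r\le m}\bigwedge_{j\in C_r}A_j$, put
\[
T_r=\min\Big\{\min_{j\in C_r}(d_j+\gamma_j),\ \min_{I\subseteq C_r,\,|I|\ge2}\frac{d(I)}{|I|-1}\Big\},\qquad
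\Lambda_r(\sigma)=\max_{I\subseteq C_r,\,|I|\le\sigma}\ \sum_{j\in I}(T_r-d_j),
\]
and
\[
\Delta=\max_{r\le m}\ \max_{1\le\sigma\le k}\ \frac1\sigma\Big(T_r-\gamma(C_r)+g(C_r)+\sum_{r'\ne r}\Lambda_{r'}(\sigma)-\Prob(G)\Big)^+.
\]
The sharp upper bound is $\min\{\Prob(G),\ \sum_rT_r-\Delta\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By \eqref{eq:leaf} and Lemmas~\ref{lem:or} and~\ref{lem:calc}(ii), the functions of the $r$-th disjunction are finite exactly when $t\le d(C_r)+\gamma(C_r)$. There $\lambda_r(t)=(t-d(C_r))^+$ and $\omega_r(t)=(t-e_r)^+$, where
\[
e_r=g(C_r)-\max_{j\in C_r}\big(g_j-\gamma_j-d(C_r\setminus\{j\})\big)^+\ \ge\ 0.
\]
Finiteness gives the second term. The condition $\sum_r(t-d(C_r))^+\le t$ of Lemma~\ref{lem:and} says that $(|I|-1)t\le\sum_{r\in I}d(C_r)$ for all $I\subseteq[m]$, which gives the third. Under these conditions,
\[
\omega_\varphi(t)=\Big(t-\sum_r\min\{t,e_r\}\Big)^+=\Big(t-\sum_re_r\Big)^+,
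\]
and \eqref{eq:root} gives the first.

(b) Apply the computation in (a) with one-element groups. The functions of the $r$-th conjunction are finite exactly on $[0,T_r]$, where they equal $\sum_{j\in C_r}(t-d_j)^+$ and $(t-\gamma(C_r))^+$. For $\sigma\ge1$ its profiles therefore satisfy
\[
\bp_r[\sigma]=\sigma T_r-\Lambda_r(\sigma),\qquad \bq_r[\sigma]=\sigma T_r-\big(T_r-\gamma(C_r)\big)^+.
\]
By \eqref{eq:or} and \eqref{eq:bracket}, $\omega_\varphi(t)\le g_0$ holds exactly when $t\le\Prob(G)$ and, for all $r$ and all $\sigma\ge1$,
\[
t\le\sum_{r'}T_{r'}-\frac1\sigma\Big[\big(T_r-\gamma(C_r)\big)^++g(C_r)+\sum_{r'\ne r}\Lambda_{r'}(\sigma)-\Prob(G)\Big].
\]
The square bracket is constant for $\sigma\ge k$, and $\sigma\to\infty$ gives $t\le\sum_{r'}T_{r'}$. We may thus replace the bracket by its positive part and keep only $\sigma\le k$. If $T_r<\gamma(C_r)$, the bracket is non-positive, because $\Lambda_{r'}(\sigma)\le\gamma(C_{r'})\le g(C_{r'})$. So the inner positive part can be dropped.
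\end{proof}

Part (a) with one-element groups is the upper bound in \eqref{eq:shuli}. Part (a) with a single group, applied to $\neg A_1\vee\dots\vee\neg A_k$, gives
\[
U(\neg\varphi)=\min\Big\{\Prob(G)-\max_{j\le k}\big(\gamma_j-s([k]\setminus\{j\})\big)^+,\ \ s([k])+g([k])-\gamma([k])\Big\}.
\]
Subtracting this from $\Prob(G)$ yields the lower bound in \eqref{eq:shuli}. Theorem~\ref{thm:main} thus contains the theorem of \citet{shuli2026}.

\paragraph{Example.} Three drugs are available in two doses each, so $n=k=6$. In the observational study each treatment is chosen by a sixth of the patients, and all of them recover. In the experiment each treatment cures a quarter of the patients. Let $A_j$ be recovery under treatment $j$, and ask whether every drug has a dose that would work:
\[
\varphi=(A_1\vee A_2)\wedge(A_3\vee A_4)\wedge(A_5\vee A_6),\qquad G=\Omega.
\]
Here $g_j=\gamma_j=1/6$, $d_j=1/12$ and $s_j=3/4$. The three terms in part (a) are $1$, $1/2$ and $1/4$, and part (b) gives $U(\neg\varphi)=1$. Hence $\Theta=[0,1/4]$. The experiment alone gives the upper bound $1/2$. The event $\varphi$ is a union of eight conjunctions, each with upper bound $1/8$ by \eqref{eq:shuli}, so adding these sharp bounds gives only the trivial bound $1$.

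\section{Results for repeated treatments}\label{sec:repeat}

Every event determined by $R_1,\dots,R_n$ can be written as a formula once treatments may occur more than once. The reduction of Section~\ref{sec:setup} still applies, at a cost that depends on how many treatments are repeated. For comparison, the program over response types has $n^{n+1}$ variables.

\begin{proposition}\label{prop:repeat}
Suppose that $\rho$ treatments occur more than once in $\varphi$. For every factual event $G$, each endpoint of $\Theta$ is given by a linear program with $O(n^{\rho+2})$ variables and constraints.
\end{proposition}

\begin{proof}
By negation it suffices to treat $\max\Theta$. Let $\xi\in[n]^\rho$ assign outcomes to the repeated treatments. Substituting $\xi$ turns $\varphi$ into a formula $\varphi_\xi$ that is read-once or constant. Introduce tables $a^\xi,b^\xi$ and masses $\pi^\xi$ subject to
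\[
0\le b^\xi\le a^\xi,\qquad\sum_{i,j}b^\xi_{ij}=\pi^\xi,\qquad\sum_ia^\xi_{ij}=\pi^\xi\ \ (j\in[n]),\qquad\sum_\xi(a^\xi,b^\xi)=(a,b),
\]
and to $a^\xi_{ij}=0$ whenever $j$ is repeated and $i\ne\xi_j$. Splitting a compatible model according to $\xi$ produces such tables. Conversely, if $\pi^\xi>0$, the normalised tables are compatible by Lemma~\ref{lem:complete}, and all their models give the repeated treatments the outcomes $\xi$. Mixing any such models with weights $\pi^\xi$ produces a model compatible with $(a,b)$.

Hence $\max\Theta$ is the maximum over these tables of $\sum_\xi t^\xi$, where $t^\xi$ is $\pi^\xi$ times the sharp upper bound for $\varphi_\xi$ under the normalised tables, and $t^\xi=0$ if $\pi^\xi=0$. If $\varphi_\xi$ is constant, $t^\xi$ is $0$ or the $b^\xi$-mass of $G$. Otherwise it is the maximum in Lemma~\ref{lem:reduction}. The $O(n^2)$ constraints of that lemma and of Definition~\ref{def:K} are linear and homogeneous in the tables and the auxiliary variables jointly. One copy of them for each $\xi$ gives the program.
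\end{proof}

Without a bound on $\rho$, no efficiently computable formula exists unless $\mathrm P=\mathrm{NP}$. Satisfiability of formulas with two occurrences of each variable is known to be hard \citep{hunt1990}. A symmetric version of that problem gives the largest possible gap here.

\begin{proposition}\label{prop:hard}
Let the outcome be binary, with $a_{ij}=1/2$ and $b_{ij}=1/(2n)$ for $i\in\{1,2\}$, and let $G=\Omega$. For formulas in which every treatment occurs exactly twice, it is NP-hard to distinguish $\max\Theta=0$ from $\max\Theta=1$.
\end{proposition}

\begin{proof}
\textsc{Set Splitting} asks whether the elements of a family of finite non-empty sets can be coloured red and blue so that every set contains both colours. It is NP-complete \citep{garey1979}. For each set $C$ of the family and each $z\in C$, introduce two treatments, and let $A_{z,C}$ and $A'_{z,C}$ state that their outcomes equal $1$. Put
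\[
\varphi=\bigwedge_C\Big[\Big(\bigvee_{z\in C}A_{z,C}\Big)\wedge\Big(\bigvee_{z\in C}A'_{z,C}\Big)\Big]\ \wedge\
\bigwedge_z\Big[\Big(\bigwedge_{C\ni z}\neg A_{z,C}\Big)\vee\Big(\bigwedge_{C\ni z}\neg A'_{z,C}\Big)\Big].
\]
Suppose that some value of $(R_1,\dots,R_n)$ satisfies $\varphi$. Colour $z$ red if some $A_{z,C}$ holds, and blue otherwise. Each $C$ contains a red element. It also contains an element $z$ for which $A'_{z,C}$ holds, and the second half of $\varphi$ forces this $z$ to be blue. So if the family cannot be split, then $\Theta=\{0\}$.

Conversely, given a splitting, let $A_{z,C}$ hold exactly for red $z$, and $A'_{z,C}$ exactly for blue $z$. This response type satisfies $\varphi$. So does the type obtained by exchanging the colours, which has the opposite outcome under every treatment. Give each of the two types probability $1/2$, and let $X$ be uniform and independent of the type. This model is compatible and has $\theta=1$.
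\end{proof}

\section{Conclusion}

The sharp bounds of \citet{shuli2026} extend from conjunctions to all read-once formulas. A subformula affects the rest of the query only through two convex functions with integer slopes, and each gate transforms them by an explicit rule. Since the class is closed under negation, one argument yields both ends of the interval. Two mentions of each treatment make the general problem intractable. It remains open which structured queries with repetitions, such as the comparison $R_1\le R_2\le\dots\le R_k$, still have explicit sharp bounds from the two kinds of data.

\begin{thebibliography}{99}
\small

\bibitem[Balke and Pearl(1997)]{balke1997}
A.~Balke and J.~Pearl. Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association}, 92:1171--1176, 1997.

\bibitem[Barlow et~al.(1972)]{barlow1972}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

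\bibitem[Bein et~al.(1985)]{bein1985}
W.~W. Bein, P.~Brucker, and A.~Tamir. Minimum cost flow algorithms for series-parallel networks. \emph{Discrete Applied Mathematics}, 10:117--124, 1985.

\bibitem[Booth and Tarjan(1993)]{booth1993}
H.~Booth and R.~E. Tarjan. Finding the minimum-cost maximum flow in a series-parallel network. \emph{Journal of Algorithms}, 15:416--446, 1993.

\bibitem[Deja(2026)]{deja2026}
M.~Deja. Bottleneck strata for bounds on probabilities of causation from combined experimental and observational data. arXiv:2611.37116, 2026.

\bibitem[Ford and Fulkerson(1956)]{ford1956}
L.~R. Ford and D.~R. Fulkerson. Maximal flow through a network. \emph{Canadian Journal of Mathematics}, 8:399--404, 1956.

\bibitem[Fr\'echet(1935)]{frechet1935}
M.~Fr\'echet. G\'en\'eralisation du th\'eor\`eme des probabilit\'es totales. \emph{Fundamenta Mathematicae}, 25:379--387, 1935.

\bibitem[Garey and Johnson(1979)]{garey1979}
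M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[Hailperin(1965)]{hailperin1965}
T.~Hailperin. Best possible inequalities for the probability of a logical function of events. \emph{American Mathematical Monthly}, 72:343--359, 1965.

\bibitem[Hashimoto et~al.(2026)]{hashimoto2026}
N.~Hashimoto, Y.~Kawakami, and J.~Tian. Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762, 2026.

\bibitem[Hunt and Stearns(1990)]{hunt1990}
H.~B. Hunt III and R.~E. Stearns. The complexity of very simple Boolean formulas with applications. \emph{SIAM Journal on Computing}, 19:44--70, 1990.

\bibitem[Li and Pearl(2024)]{li2024}
A.~Li and J.~Pearl. Probabilities of causation with nonbinary treatment and effect. In \emph{Proceedings of AAAI}, 38:20465--20472, 2024.

\bibitem[Pearl(1999)]{pearl1999}
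J.~Pearl. Probabilities of causation: three counterfactual interpretations and their identification. \emph{Synthese}, 121:93--149, 1999.

\bibitem[Rossetto and Antonucci(2026)]{rossetto2026}
E.~Rossetto and A.~Antonucci. Partial identification under causal orders by linear programming. arXiv:2608.24427, 2026.

\bibitem[Shahn(2026)]{shahn2026}
Z.~Shahn. As good as it gets: bounds for oracle time-varying treatment strategies. arXiv:2608.03133, 2026.

\bibitem[Shu and Li(2026)]{shuli2026}
X.~Shu and A.~Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.

\bibitem[Shu et~al.(2026a)]{shulei2026}
X.~Shu, Z.~Lei, and A.~Li. General probabilities of causation with causal knowledge. arXiv:2608.12657, 2026.

\bibitem[Shu et~al.(2026b)]{shuwang2026}
X.~Shu, S.~Wang, and A.~Li. Identification of probabilities of causation: from recursive to closed-form bounds. arXiv:2505.15274, 2026.

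\bibitem[Song et~al.(2024)]{song2024}
Y.~Song, F.~R. Guo, K.~C.~G. Chan, and T.~S. Richardson. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.

\bibitem[Tian and Pearl(2000)]{tian2000}
J.~Tian and J.~Pearl. Probabilities of causation: bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence}, 28:287--313, 2000.

\bibitem[Zhang et~al.(2022)]{zhang2022}
J.~Zhang, J.~Tian, and E.~Bareinboim. Partial counterfactual identification from observational and experimental data. In \emph{Proceedings of ICML}, pages 26548--26558, 2022.

\end{thebibliography}

\end{document}
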